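# Sharp Limits for Certifying Disparities between Small Areas under Poisson Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous intervals for small area parameters support statements such as "some county has a poverty rate above this level" or "two counties differ by at least this factor". We determine how strong such statements can be if they must be valid for every vector of Poisson means. Their strength is evaluated under a mixed model with fixed parameters and a growing number $D$ of identically distributed areas. Under the Poisson-gamma model, and for mixing densities with the same type of regular behavior at zero and infinity, we find the exact first-order limits for the largest mean, the smallest mean, their ratio and the number of distinct means. The largest certifiable ratio is of order $(\log D)^2$, with a constant given by the shrinkage factor and a Bessel zero. We also obtain the limits for the smallest mean under the Poisson-lognormal model, and for the largest within-area ratio of two groups with a common gamma distribution. One model-free procedure attains all these limits. In contrast, under the Poisson-gamma model, intervals that cover all means exhibit a ratio of order at most $\log D$, even if the parameters are known.

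## 1 Introduction

Small area estimates are often published in order to compare areas. Reluga, Lombardía and Sperlich (2019a) developed simultaneous confidence intervals (SCI) and max-type tests for this purpose under generalized linear mixed models. Using a Poisson-gamma model, they mapped lower and upper bounds for the poverty rates of Galician counties, and compared women with men across counties. The largest lower bound of such a map shows how high poverty is somewhere, and the smallest upper bound how low it is elsewhere. We ask how far these conclusions can be improved. If the random effects distribution is taken on trust, it dictates the size of the extreme rates by extrapolation. We therefore ask what can be *certified*, that is, stated with an error probability that is controlled for every fixed vector of area means.

We answer this question with exact constants. Consider $D$ areas following the same Poisson-gamma model, with fixed shape $\delta$ and shrinkage factor $\gamma$. Let $s=\sqrt{1-\gamma}$, and let $\xi$ be the first positive zero of the Bessel function $J_{\delta-1}$. As $D\to\infty$, one can certify the fraction $s/\operatorname{artanh}s$ of the largest mean, and no more. The largest certifiable ratio between two means is asymptotically
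$$
\Big(\frac{\log D}{\xi\,\operatorname{artanh}s}\Big)^2 .
$$
No system of intervals that covers all means reaches either limit. For $\gamma<e^{-1/2}$, the intervals of Reluga et al. asymptotically fail to separate any two areas whenever they cover. We also treat the Poisson-lognormal model and the comparison of two groups.

Earlier work on joint inference for mixed parameters includes Ganesh (2009), Kramlinger et al. (2018) and Reluga et al. (2019b). For Poisson means, Nguyen and Gupta (2023) give finite-sample simultaneous sets under a gamma prior, and Kim (2026) studies shortest sets with marginal coverage. Bounding a maximum amounts to testing many inequalities, see Chernozhukov et al. (2019) and Zhao et al. (2019). Kania et al. (2025) derive minimax rates for related composite hypotheses. Closest to our question are Brennan et al. (2020), who show that large effects can be detected before they can be identified. They prove matching rates for two-point Gaussian mixtures. To our knowledge, the optimal bounds for extreme means under a continuous Poisson mixing distribution have not been determined before.

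Several of our tools are known. Minimizing a functional over a confidence set of distributions follows Donoho (1988), see also Ignatiadis and Wager (2022). Lindsay (1989) and Wu and Yang (2020) use moment matching and Gaussian quadrature for mixtures. Polyanskiy and Wu (2020) establish a logarithmic order for the number of atoms needed to fit light-tailed mixtures, and Polyanskiy and Wu (2021) use Laguerre functions to bound the regret in the Poisson-gamma model. Our main step is to find a tilted quadrature rule for which the lower and upper bounds meet at the same number of nodes.

Section 2 introduces the models. Section 3 contains the optimal bounds and the comparison with SCI, Section 4 treats two groups, and Section 5 concludes. Proofs are in the Appendix.

## 2 Disparities under Poisson Mixed Models

Let $y_d\sim \mathrm{Poiss}(\mu_d)$, $d\in[D]=\{1,\dots,D\}$, be independent given $\boldsymbol\mu=(\mu_1,\dots,\mu_D)$, with joint law $P_{\boldsymbol\mu}$. The rates of interest are $\zeta_d=\mu_d/N_d$ with known sizes $N_d$. We take the sizes equal and work with the means. Remark 2 covers unequal sizes and categorical covariates. For a finite measure $G$ on $(0,\infty)$, write
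$$
\pi_y(\mu)=e^{-\mu}\mu^y/y!,\qquad f_G(y)=\int\pi_y\,dG .
$$
Under a mixed model, the $\mu_d$ are i.i.d. with a density $g$ that does not depend on $D$. We denote the resulting probability by $P$ and the marginal mass function of $y_d$ by $f$.

### 2.1 Valid bounds

Let $G_{\boldsymbol\mu}$ be the empirical distribution of the means, and define
$$
\phi_1(G)=\sup\operatorname{supp}G,\quad \phi_2(G)=\frac1{\inf\operatorname{supp}G},\quad \phi_3=\phi_1\phi_2,\quad \phi_4(G)=\#\operatorname{supp}G .
$$
At $G_{\boldsymbol\mu}$, these are the largest mean, the reciprocal of the smallest mean, the largest ratio of two means, and the number of distinct means. Fix $\alpha\in(0,1)$. A statistic $T$ is a *valid bound* for $\phi$ if
$$
P_{\boldsymbol\mu}\{T\le\phi(G_{\boldsymbol\mu})\}\ge1-\alpha\qquad\text{for all }\boldsymbol\mu\in(0,\infty)^D. \tag{1}
$$
It may be randomized, and it may be tailored to $g$.

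### 2.2 Two mixed models

**Poisson-gamma model.** Here $\mu_d=\lambda w_d$ with $w_d\sim\mathrm{Gamma}(\delta,\delta)$, so that $g(\mu)\propto\mu^{\delta-1}e^{-b\mu}$ with $b=\delta/\lambda$. Put
$$
\gamma=\frac1{1+b},\qquad s=\sqrt{1-\gamma},\qquad \tau=\operatorname{artanh}s, \tag{2}
$$
and let $\xi$ be the first positive zero of $J_{\delta-1}$. Given the data, $\mu_d$ is gamma distributed with shape $y_d+\delta$ and scale $\gamma$. The empirical best predictor (EBP) is $\hat\gamma(y_d+\hat\delta)$.

Our main result holds for every positive, continuously differentiable density with $(\log g)'(\mu)\to-b<0$ at infinity and $\mu(\log g)'(\mu)\to\delta-1>-1$ at zero. These are Conditions 1–3 of Appendix A.1. Finite mixtures of gamma densities are examples. We use the notation (2) for all such densities.

**Poisson-lognormal model.** Here $\log\mu_d\sim N(\beta,\sigma^2)$ with $\sigma>0$.

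## 3 Optimal Bounds and Simultaneous Intervals

Let $A_1,A_2,\dots$ list the sets $\{y=n\}$ and $\{y\ge n\}$ in the order $n=0,1,2,\dots$. Put $F(A)=\#\{d:y_d\in A\}$. Our confidence set of probability distributions, and the resulting bound, are
$$
\mathcal G=\Big\{G:\ \{F(A_i)-Df_G(A_i)\}^2\le\frac{i(i+1)}{\alpha}Df_G(A_i)\ \text{ for all } i\Big\},\qquad \hat\phi=\inf_{G\in\mathcal G}\phi(G), \tag{3}
$$
with $\inf\emptyset=\infty$. Each constraint confines a linear functional of $G$ to an interval. No mixed model is fitted.

**Proposition 1.** *For every $D$ and $\boldsymbol\mu$, we have $P_{\boldsymbol\mu}(G_{\boldsymbol\mu}\in\mathcal G)\ge1-\alpha$. Hence the bounds in (3) are valid, simultaneously for all $\phi$.*

Indeed, $F(A_i)$ has mean $Df_{G_{\boldsymbol\mu}}(A_i)$, and its variance does not exceed its mean. By Chebyshev's inequality, the $i$th constraint fails with probability at most $\alpha/\{i(i+1)\}$. These probabilities sum to $\alpha$.

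We call $c_D$ the *certification limit* of $\phi$ under a mixed model if, for every $\varepsilon>0$,
$$
\limsup_{D\to\infty}P\{T>(1+\varepsilon)c_D\}\le\alpha\ \text{ for all valid bounds }T,
\qquad P\{\hat\phi\ge(1-\varepsilon)c_D\}\to1 . \tag{4}
$$
The value $\alpha$ in (4) cannot be reduced, because (1) allows any output with probability $\alpha$.

**Proposition 2.** *Under Conditions 1–3 of Appendix A.1, and in particular under the Poisson-gamma model, the certification limits of $\phi_1,\phi_2,\phi_3,\phi_4$ are, respectively,*
$$
\frac{\gamma\log D}{s\tau},\qquad \frac{s\log D}{\gamma\tau\xi^2},\qquad \Big(\frac{\log D}{\tau\xi}\Big)^2,\qquad \frac{\log D}{4\tau}.
$$

*Remark 1.* Under the Poisson-gamma model, $\max_d\mu_d\sim\gamma s^{-2}\log D$ in probability. The first limit is the fraction $s/\tau<1$ of this value. The expected number of areas above the limit is $D^{1-s/\tau+o(1)}$, so that polynomially many extreme areas can remain undetectable.

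The lognormal density satisfies neither tail condition. The same procedure is nevertheless optimal.

**Proposition 3.** *Under the Poisson-lognormal model, the certification limit of $\phi_2$ is*
$$
\frac{\sigma^4\log D}{(\log\log D)^2}.
$$
*Moreover, $P\{\hat\phi_1\ge(1-\varepsilon)\max_d\mu_d\}\to1$ for every $\varepsilon>0$.*

*Remark 2.* Suppose that the areas fall into a fixed number of known classes, each containing a fraction of the areas bounded away from zero. Let class $l$ have its own area size $N_l$ and its own density satisfying Conditions 1–3, with limits $c_{1l}$ and $c_{2l}$ for $\phi_1$ and $\phi_2$. Then the limits for $\max_d\zeta_d$, for $1/\min_d\zeta_d$ and for the largest ratio are $\max_l c_{1l}/N_l$, $\max_lN_lc_{2l}$ and their product. To attain them, split $\alpha$ and apply (3) within each class. For the converse, use the least favorable distribution of Appendix A.3 in each class.

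We now turn to SCI. Intervals calibrated under a mixed model need not satisfy (1), so Proposition 2 does not restrict them. They are limited for another reason: each interval refers to a named area.

**Proposition 4.** *Let $\hat d\in[D]$ be chosen using the data, the true model parameters and independent randomization. Under the Poisson-gamma model,*
$$
\mu_{\hat d}\le\Big\{\frac{\gamma}{\log(1/\gamma)}+o_P(1)\Big\}\log D,\qquad \frac1{\mu_{\hat d}}=O_P(1).
$$
*The second statement also holds under the Poisson-lognormal model.*

**Corollary 1.** *Assume the Poisson-gamma model. Let $[l_d,u_d]$, $d\in[D]$, be any data-based intervals, and let $E$ be the event that each contains its $\mu_d$.*

*(i) On $E$, $\max_dl_d\le\{\gamma/\log(1/\gamma)+o_P(1)\}\log D$ and $\max_dl_d/\min_du_d\le O_P(\log D)$.*

*(ii) Suppose that the intervals have a common width and are centered at EBPs based on consistent estimators. Then $\max_dl_d\le\{\gamma/\log(1/\gamma)-\gamma+o_P(1)\}\log D$ on $E$. If $\gamma<e^{-1/2}$, the probability that $E$ occurs and two intervals are disjoint tends to zero.*

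Part (ii) applies to the SCI of Reluga et al. (2019a), studentized by their estimate $\hat g_{1d}^{1/2}$, which is constant across identically distributed areas. Since
$$
s\tau=\sum_{i\ge1}\frac{s^{2i}}{2i-1}<\sum_{i\ge1}\frac{s^{2i}}{i}=\log(1/\gamma),
$$
the bound $\hat\phi_1$ improves on every SCI by a constant factor, which tends to at least two as $\gamma\to0$. For the ratio, the improvement is by a factor of order at least $\log D$. Table 1 gives some values.

| | $\gamma=0.1$ | $\gamma=0.5$ | $\gamma=0.9$ |
|---|---|---|---|
| SCI of Reluga et al., at most | 0 | 0.221 | 0.849 |
| Any SCI, at most | 0.391 | 0.721 | 0.949 |
| Certification limit | 0.522 | 0.802 | 0.966 |

*Table 1: Lower bounds for the largest mean under the Poisson-gamma model, as limiting fractions of its true value (rounded).*

## 4 Comparing Women and Men

As in the Galician study, split each area into two groups, with conditionally independent counts $y_{d1},y_{d2}$ and means $\mu_{d1},\mu_{d2}$. Once equality of the groups has been rejected, one wants to know how large the gap is in the most unequal area. For a distribution $G$ on $(0,\infty)^2$, let $\phi_5(G)$ be the supremum of $\mu_2/\mu_1$ over its support.

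Definitions (1), (3) and (4) carry over. The list $A_1,A_2,\dots$ now contains, for $n=0,1,\dots$, the singletons with $y_1+y_2=n$, followed by the set $\{y_1+y_2\ge n\}$. Proposition 1 holds with the same proof.

**Proposition 5.** *Suppose that the $2D$ means are i.i.d. according to the Poisson-gamma model. Then the certification limit of $\phi_5$ is*
$$
\Big(\frac{\log D}{2\tau\xi}\Big)^2 .
$$

Thus requiring both extremes to occur in the same area costs exactly a factor of four. By Proposition 4, applied to the $2D$ cells, the ratio in any area selected from the data is $O_P(\log D)$. Hence a multiple test that correctly names an area cannot approach this limit.

## 5 Conclusions

We determined how much disparity between small areas can be certified from Poisson counts. For densities of gamma type, the answer depends only on the exponent at zero and the rate of the tail. A single procedure attains it without knowing either. Simultaneous intervals serve to locate differences, but they understate what the data establish about the size of the largest ones.

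Our results are first-order limits with fixed expected counts. They are not numerical approximations for 52 counties, and we have not tuned the constants in (3) for finite samples. Continuous covariates, and two groups with different mixing distributions, are not covered.

## Appendix

### A.1 Regularity conditions

1. The density $g$ is positive and continuously differentiable on $(0,\infty)$.
2. $(\log g)'(\mu)\to-b$ as $\mu\to\infty$, where $0<b<\infty$.
3. $\mu(\log g)'(\mu)\to\delta-1$ as $\mu\to0$, where $0<\delta<\infty$.

Below, $c$ and $C$ are positive constants. They may depend on the model and on fixed auxiliary numbers such as $\varepsilon$ and $\eta$. We write $H^2(f_1,f_2)=\sum_y\{\sqrt{f_1(y)}-\sqrt{f_2(y)}\}^2$.

We use the following facts from Szegő (1975, Chapter 3). Let $m$ be a finite measure on an interval, with positive density and finite moments. Its $k$-point Gauss rule $\Gamma_k$ is a positive measure on the zeros of the $k$th orthogonal polynomial, and agrees with $m$ on polynomials of degree less than $2k$. Suppose that $q$ has degree $k-1$, vanishes at all nodes except $x$, and satisfies $\int q^2dm=1$. Then $\int\mu q^2dm=x$, and we call $q$ the polynomial *associated with* $x$. The extreme nodes therefore satisfy
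$$
x_k^-(m)=\min_{\deg q<k}\frac{\int\mu q^2dm}{\int q^2dm},\qquad x_k^+(m)=\max_{\deg q<k}\frac{\int\mu q^2dm}{\int q^2dm}. \tag{5}
$$
Finally, the Hermite interpolant of $e^{\theta\mu}$ at the nodes lies below $e^{\theta\mu}$. Hence
$$
\int e^{\theta\mu}d\Gamma_k\le\int e^{\theta\mu}dm\qquad(\theta\in\mathbb R). \tag{6}
$$

### A.2 Auxiliary results

The first lemma applies to one or two counts per area.

**Lemma 1.** *(a) If $G_D$ are distributions with $DH^2(f_{G_D},f)\to0$, then every valid bound $T$ for $\phi\in\{\phi_1,\dots,\phi_5\}$ satisfies $P\{T>\phi(G_D)\}\le\alpha+o(1)$.*

*(b) Let $f$ have finite moments of all orders, and let $\varepsilon>0$. With probability tending to one, all $G\in\mathcal G$ and all bounded $h$ satisfy*
$$
\Big|\sum_y h(y)\{f_G(y)-f(y)\}\Big|\le2D^{(\varepsilon-1)/2}\Big\{\sum_y f(y)h(y)^2\Big\}^{1/2}+D^{\varepsilon-1}\sup|h| .
$$

*Proof.* (a) Draw the means independently from $G_D$. Then $\phi(G_{\boldsymbol\mu})\le\phi(G_D)$ almost surely, so $T>\phi(G_D)$ has probability at most $\alpha$. The total variation distance between the two laws of the data is at most $\sqrt D\,H(f_{G_D},f)$.

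(b) Every $G\in\mathcal G$ satisfies $|\sqrt{F(A_i)}-\sqrt{Df_G(A_i)}|\le\{i(i+1)/\alpha\}^{1/2}$ for all $i$. By Chebyshev's inequality, the same bounds hold with $f$ and $1/\log D$ in place of $f_G$ and $\alpha$, with probability at least $1-1/\log D$. On this event,
$$
\{\sqrt{f_G(A_i)}-\sqrt{f(A_i)}\}^2\le Ci^2D^{-1}\log D .
$$
Let $Y=\lceil D^{\varepsilon/8}\rceil$. The set of outcomes with total count at least $Y$ has $f$-probability $o(1/D)$. This set and the singletons outside it occur among the first $O(Y^2)$ members of the list. Summing gives $H^2(f_G,f)\le CY^6D^{-1}\log D\le D^{\varepsilon-1}$ for large $D$. To conclude, write
$$
f_G-f=2\sqrt f(\sqrt{f_G}-\sqrt f)+(\sqrt{f_G}-\sqrt f)^2
$$
and use the Cauchy–Schwarz inequality. $\square$

For $a>0$, let $\ell_j(\mu)=e^{-a\mu}L_j(2a\mu)$, where $L_j$ is the Laguerre polynomial. The functions $\sqrt{2a}\,\ell_j$ form an orthonormal basis of $L^2(0,\infty)$. For $|z|<1$ they satisfy (Szegő, 1975, Chapter 5)
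$$
\sum_{j\ge0}\ell_j(\mu)z^j=\frac{e^{-\mu w(z)}}{1-z},\qquad w(z)=a\frac{1+z}{1-z}. \tag{7}
$$
The map $w$ sends the circle $|z|=\rho<1$ onto the circle with real diameter $[a\frac{1-\rho}{1+\rho},a\frac{1+\rho}{1-\rho}]$. Cauchy's estimate with $\rho=e^{-\varepsilon}$ thus gives, for every $\varepsilon>0$,
$$
|\ell_j(\mu)|\le Ce^{\varepsilon j-c\mu}\qquad(j\ge0,\ \mu\ge0). \tag{8}
$$

**Lemma 2.** *For $a>0$ and $b\ge0$, there are functions $h_j$ with $\sum_yh_j(y)\pi_y(\mu)=e^{b\mu}\ell_j(\mu)$ and the following properties.*

*(a) If $b>0$ and $a=s/\gamma$, then $|h_j(y)|\le C\min(e^{\tau j}\gamma^{-y/2},e^{2\tau j})$. In this case also*
$$
e^{-b\mu}\pi_y(\mu)=\sum_{j\ge0}c_j(y)\ell_j(\mu),\qquad |c_j(y)|\le Ce^{-\tau j}\gamma^{y/2}.
$$

*(b) If $b=0$ and $a<2$, then $|h_j(y)|\le Ce^{2j\operatorname{artanh}(a/2)}$.*

*Proof.* Define $h_j$ by $\sum_jh_j(y)z^j=(1-z)^{-1}\{1+b-w(z)\}^y$. The stated identity follows from (7) and the Poisson generating function.

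In (a), $w$ maps $|z|=e^{-\tau}$ onto the circle with center $1+b$ and radius $\gamma^{-1/2}$. It maps $|z|=e^{-2\tau}$ onto the circle with diameter $[b,1+b]$. Cauchy's estimate on these two circles gives the bounds on $h_j$.

The coefficients $c_j(y)=2a\int e^{-b\mu}\pi_y\ell_j\,d\mu$ have generating function $2a(1-z)^{-1}\{1+b+w(z)\}^{-y-1}$. This is a rational function whose only pole is $z=e^{2\tau}$. Since $w(1/z)=-w(z)$, we have $|1+b+w(z)|=\gamma^{-1/2}$ on $|z|=e^\tau$. This gives the bound on $c_j$. By (8), the expansion converges uniformly, and hence holds pointwise.

In (b), $w$ maps $|z|=(2-a)/(2+a)$ onto the circle with diameter $[a^2/2,2]$, on which $|1-w|\le1$. $\square$

The last lemma locates the extreme nodes. Its proof adapts Markov's comparison of zeros (Szegő, 1975, Section 6.12) and uses a fast decreasing polynomial, cf. Ivanov and Totik (1990).

**Lemma 3.** *Let $dm=e^{-a\mu}v(\mu)d\mu$, where $a>0$, $v$ is positive and continuously differentiable on $(0,\infty)$, and $(\log v)'(\mu)\to0$ as $\mu\to\infty$. Put $\kappa(\mu)=1+\mu(\log v)'(\mu)$.*

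*(a) If $\kappa(\mu)\to\delta>0$ as $\mu\to0$, then $x_k^-(m)\sim\xi^2/(4ak)$ and $x_k^+(m)\sim4k/a$.*

*(b) If $\kappa(\mu)\sim\sigma^{-2}\log(1/\mu)$ as $\mu\to0$, then $x_k^-(m)\sim(\log k)^2/(4a\sigma^4k)$.*

*Proof.* Write $m_{\delta,a}$ for the measure $\mu^{\delta-1}e^{-a\mu}d\mu$, and let $\varepsilon>0$ be small. If $(\mu-x)\{\psi(\mu)-\psi(x)\}\ge0$ for all $\mu$, then
$$
\int(\mu-x)q^2\psi\,dm\ge\psi(x)\int(\mu-x)q^2dm . \tag{9}
$$
Reversing the hypothesis reverses the conclusion.

(a) For $m=m_{\delta,a}$, these are the classical asymptotics of the extreme Laguerre zeros (Szegő, 1975, Sections 6.31, 6.32 and 8.1). In general, let $m_\pm=m_{\delta\pm\varepsilon,a\mp\varepsilon}$. Both $dm_+/dm$ and $dm/dm_-$ are positive and continuous, increase near $0$ and near $\infty$, and tend to $0$ and $\infty$ there. They therefore satisfy the hypothesis of (9) for all sufficiently small and all sufficiently large $x$. Apply (9) and (5) at the extreme nodes of $m_+$ and $m_-$. For large $k$, this places each extreme node of $m$ between the corresponding nodes of $m_-$ and $m_+$. Let $\varepsilon\to0$ and use the continuity of $\xi$ in $\delta$.

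(b) We first show that, if $\Delta\to\infty$ and $\Delta=O(\log k)$,
$$
x_k^-(m_{\Delta,a})\sim\Delta^2/(4ak). \tag{10}
$$
By scaling, take $a=1$, and put $x_0=\Delta^2/(4k)$. By Szegő (1975, (5.1.2)), the function $W=e^{-\mu/2}\mu^{\Delta/2}L_k^{(\Delta-1)}(\mu)$ solves $W''+VW=0$ with
$$
V=\frac{k+\Delta/2}{\mu}-\frac{\Delta(\Delta-2)}{4\mu^2}-\frac14 .
$$
For large $k$ we have $V<0$ on $(0,(1-\varepsilon)x_0]$. As $W$ starts from zero and is initially positive, it is convex and has no zero there. On $[(1+\varepsilon)x_0,(1+2\varepsilon)x_0]$ we have $x_0^2V\to\infty$ uniformly, so Sturm's comparison theorem gives a zero. This proves (10). From now on, $\Delta=\sigma^{-2}\log k$.

*Upper bound.* Let $m_+=m_{(1+\varepsilon)\Delta,a-\varepsilon}$ and $u=k^{-1-\varepsilon/2}$. The ratio $\psi=dm_+/dm$ satisfies
$$
\mu(\log\psi)'=(1+\varepsilon)\Delta+\varepsilon\mu-\kappa(\mu),
$$
so it increases on $[u,\infty)$ for large $k$. Let $q$ be associated with $x_k^-(m_+)$. The reciprocals of the nodes of $m_+$ sum to $k(a-\varepsilon)/\{(1+\varepsilon)\Delta\}=o(1/u)$. Hence $q/q(0)\to1$ uniformly on $[0,2u]$, and
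$$
\int_0^uq^2dm_+\le C2^{-\Delta}\int_0^{2u}q^2dm_+\to0 .
$$
For $x=(1+\varepsilon)x_k^-(m_+)>u$ it follows that
$$
\int_u^\infty(\mu-x)q^2dm_+\le-\varepsilon x_k^-(m_+)+o(x)<0 .
$$
By (9) on $[u,\infty)$, the same integral with respect to $m$ is negative. So is the integral over $(0,u)$. Thus $x_k^-(m)\le x$, and (10) gives the upper bound as $\varepsilon\to0$.

*Lower bound.* Put $x=x_k^-(m)$, which is $O(k^{-1}\log^2k)$ by the upper bound. Let $r=\lceil\log^3k\rceil$ and $n=\lfloor\varepsilon k/r\rfloor$. With $T_n$ the Chebyshev polynomial, define
$$
K(\mu)=\frac{k\{1-T_n(1-2\mu/k)\}}{2n^2\mu}=\prod_{i=1}^{n-1}\Big\{1-\frac{\mu}{k\sin^2(i\pi/n)}\Big\}.
$$
Its first zero $u_1=k\sin^2(\pi/n)$ is of order $k^{-1}\log^6k$, and so exceeds $x$ for large $k$. On $[0,u_1]$, $K$ decreases and $K(\mu)\ge1-n^2\mu/(3k)$. In particular, $K(x)^{2r}\to1$. On $[u_1,k]$ we have $0\le K\le k/(n^2u_1)\le1/4$. For $\mu>k$ we have $|K|\le n^{-2}(4\mu/k)^n\le e^{4n\mu/k}/4$. Consequently,
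$$
K(\mu)^{2r}\le16^{-r}e^{8\varepsilon\mu}\qquad(\mu\ge u_1).
$$

Let $m_-=m_{(1-\varepsilon)\Delta,a+10\varepsilon}$ and $\psi=dm_-/dm$, so that
$$
\mu(\log\psi)'=(1-\varepsilon)\Delta-10\varepsilon\mu-\kappa(\mu).
$$
For large $k$ this is negative on $(0,u_1]$, and it is everywhere at most $\Delta+C-9\varepsilon\mu$. Integration gives $\psi(\mu)\le\psi(x)\exp(C\log^2k-8\varepsilon\mu)$ for $\mu\ge u_1$.

It follows that $K^{2r}\psi$ decreases on $(0,u_1]$ and stays below its value at $x$ on $[u_1,\infty)$. Let $q$ be associated with the node $x$ of $m$. The reversed form of (9) yields $\int(\mu-x)(qK^r)^2dm_-\le0$. Since $\deg(qK^r)<k'=\lceil(1+\varepsilon)k\rceil$, (5) gives $x\ge x^-_{k'}(m_-)$. Apply (10) and let $\varepsilon\to0$. $\square$

### A.3 Proof of Proposition 2

Let $a=s/\gamma$, which exceeds $b$, and let $dm=e^{(b-a)\mu}g(\mu)d\mu$. Fix $\eta\in(0,1)$. By Conditions 1 and 2, $g(\mu)=e^{-b\mu+o(\mu)}$ as $\mu\to\infty$. Since $\int_0^\infty\pi_ye^{-b'\mu}d\mu=(1+b')^{-y-1}$, we obtain, for every $\varepsilon>0$,
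$$
ce^{-\varepsilon y}\gamma^y\le f(y)\le Ce^{\varepsilon y}\gamma^y . \tag{11}
$$

**Step 1: a least favorable distribution.** This step uses only Conditions 1 and 2. Let $k=\lceil(1+\eta)\log D/(4\tau)\rceil$, and put $dG'=e^{(a-b)\mu}d\Gamma_k$. The function $e^{a\mu}\ell_j$ is a polynomial of degree $j$. Lemma 2(a) and the exactness of the Gauss rule therefore give
$$
f_{G'}(y)-f(y)=\sum_{j\ge2k}c_j(y)\int e^{a\mu}\ell_j\,d(\Gamma_k-m).
$$
By (8) and (6), $\int e^{a\mu}|\ell_j|\,d(\Gamma_k+m)\le Ce^{\varepsilon j}$. For $\varepsilon<\tau$, this justifies the termwise integration and shows that
$$
|f_{G'}(y)-f(y)|\le C\gamma^{y/2}e^{-2(\tau-\varepsilon)k}. \tag{12}
$$
Again by (6),
$$
\sum_y(1+b/2)^yf_{G'}(y)=\int e^{b\mu/2}dG'\le\int e^{b\mu/2}g\,d\mu<\infty .
$$
Hence there is $Y=O(\log D)$ such that $f$ and $f_{G'}$ both put mass at most $D^{-2}$ on $\{y>Y\}$. As $\varepsilon$ is arbitrary, (11) and (12) imply
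$$
H^2(f_{G'},f)\le\sum_{y\le Y}\frac{\{f_{G'}(y)-f(y)\}^2}{f(y)}+2D^{-2}\le D^{-1-\eta+o(1)} .
$$
Let $G_D$ be $G'$ divided by its total mass. The square root of that mass differs from one by at most $H(f_{G'},f)$, so normalizing at most doubles $H$. Thus $DH^2(f_{G_D},f)\to0$, and $G_D$ is supported on the $k$ nodes of $m$.

**Step 2: a uniform inequality for polynomials.** Now let $k=\lfloor(1-\eta)\log D/(4\tau)\rfloor$. We claim that, with probability tending to one, all $G\in\mathcal G$ and all polynomials $Q$ of degree less than $2k$ satisfy
$$
\Big|\int e^{(b-a)\mu}Q\,dG-\int Q\,dm\Big|\le D^{-\eta/4}\int|Q|\,dm . \tag{13}
$$
We may assume $\int|Q|dm=1$. Write $e^{-a\mu}Q=\sum_{j<2k}t_j\ell_j$. By orthogonality and (8),
$$
|t_j|\le Ce^{2\varepsilon k}\int_0^\infty|Q|e^{-(a+c)\mu}d\mu .
$$
On $[1,\infty)$, $e^{-(a+c)\mu}$ is at most a constant times the density of $m$. For the remaining range, expand $Q$ in the Legendre polynomials of an interval $[1,B]$. On $[0,1]$, the one of degree $j$ is bounded by $\varrho^j$, where $\varrho\to1$ as $B\to\infty$. For a large fixed $B$, we get
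$$
\sup_{[0,1]}|Q|\le Ce^{\varepsilon k}\int_1^B|Q|\,d\mu\le Ce^{\varepsilon k}.
$$
Therefore $\max_j|t_j|\le e^{o(k)}$, uniformly in $Q$.

The function $h=\sum_{j<2k}t_jh_j$ has Poisson expectation $e^{(b-a)\mu}Q(\mu)$. By Lemma 2(a),
$$
|h(y)|\le D^{o(1)}\min\{D^{(1-\eta)/2}\gamma^{-y/2},\,D^{1-\eta}\}.
$$
Use the first bound and (11) for $y\le Y$, and the second for $y>Y$. This gives $\sum_yf(y)h(y)^2\le D^{1-\eta+o(1)}$. Lemma 1(b) with $\varepsilon=\eta/4$ now proves (13).

**Step 3: conclusion.** Suppose that (13) holds, and let $G\in\mathcal G$. Let $q_\pm$ be associated with the nodes $x^\pm=x_k^\pm(m)$, and put
$$
Q_+=\{\mu-(1-\eta)x^+\}q_+^2,\qquad Q_-=\{(1+\eta)x^--\mu\}q_-^2 .
$$
Then $\int Q_\pm dm=\eta x^\pm$ and $\int|Q_\pm|dm\le3x^\pm$. For large $D$, (13) forces $G$ to give positive mass to both $\{Q_+>0\}$ and $\{Q_->0\}$. Furthermore, $G$ has at least $k$ support points. Otherwise, a nonzero polynomial $q$ of degree less than $k$ would vanish on its support, and $Q=q^2$ would violate (13). Hence
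$$
\phi_1(G)\ge(1-\eta)x^+,\qquad \phi_2(G)\ge\frac1{(1+\eta)x^-},\qquad \phi_4(G)\ge k .
$$
By Lemma 3(a), $x_k^+(m)\sim4k/a$ and $1/x_k^-(m)\sim4ak/\xi^2$. Letting $\eta\to0$ proves the second part of (4) for all four functionals. The same asymptotics, Step 1 and Lemma 1(a) prove the first part. $\square$

### A.4 Proof of Proposition 3

The lognormal density has $(\log g)'\to0$ at infinity and $1+\mu(\log g)'=\sigma^{-2}(\beta-\log\mu)$.

*No valid bound exceeds the limit.* Fix $b>0$, and define $\gamma,s,\tau$ by (2). Choose a continuously differentiable $\chi$ with values in $(0,1]$, such that $\chi=1$ on $(0,1]$ and $(\log\chi)'=-b$ on $[2,\infty)$. Let $p=\int g\chi$. The density $g\chi/p$ satisfies Conditions 1 and 2. Let $G_D^0$ be the distribution constructed for it in Step 1, and set
$$
dG_D=p\,dG_D^0+g(1-\chi)d\mu .
$$
Convexity of $H^2$ gives $DH^2(f_{G_D},f)\to0$. The second component is supported on $[1,\infty)$. Thus Lemma 3(b), with $v=e^{b\mu}g\chi/p$ and $a=s/\gamma$, yields
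$$
\phi_2(G_D)\sim(1+\eta)\frac{s}{\gamma\tau}\,\frac{\sigma^4\log D}{(\log\log D)^2}.
$$
Apply Lemma 1(a), and let $\eta\to0$ and $b\to0$, noting that $s/(\gamma\tau)\to1$.

*The limit is attained.* Take $b=0$, $a\in(0,2)$, $dm=e^{-a\mu}g\,d\mu$ and
$$
k=\Big\lfloor\frac{(1-\eta)\log D}{8\operatorname{artanh}(a/2)}\Big\rfloor .
$$
The bound $\max_j|t_j|\le e^{o(k)}$ in Step 2 holds unchanged. Lemma 2(b) now gives $\sup|h|\le D^{(1-\eta)/2+o(1)}$, so (13) follows from Lemma 1(b). Using $Q_-$ as in Step 3, we obtain $\hat\phi_2\ge1/\{(1+\eta)x_k^-(m)\}$ with probability tending to one. Apply Lemma 3(b). As $\eta,a\to0$, the limit of $4ak/\log D$ tends to one.

*The largest mean.* We have $\max_d\mu_d=\exp[\{\sigma+o_P(1)\}\sqrt{2\log D}]$. The count $n$ of the maximizing area thus satisfies $n/\max_d\mu_d\to1$, $n/\log D\to\infty$ and $\log n/\log D\to0$ in probability. The set $A=\{y\ge n\}$ has $F(A)\ge1$ and occupies place $O(n)$ in the list. Hence $f_G(A)\ge c/(Dn^2)$ for every $G\in\mathcal G$. If $\phi_1(G)\le(1-\varepsilon)n$, Chernoff's bound gives $f_G(A)\le e^{-\varepsilon^2n/2}$. These inequalities are incompatible with probability tending to one. $\square$

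### A.5 Proof of Proposition 4 and Corollary 1

Given the data and the randomization, $\mu_{\hat d}$ has the posterior law corresponding to the count $y_{\hat d}$. In both models, this law increases stochastically with the count, because the Poisson family has a monotone likelihood ratio. Comparison with the fixed posterior at count zero gives $1/\mu_{\hat d}=O_P(1)$.

Under the Poisson-gamma model, (11) and a union bound give $\max_dy_d\le\{1+o_P(1)\}\log D/\log(1/\gamma)$. The posterior has mean $\gamma(y_{\hat d}+\delta)$ and variance $\gamma^2(y_{\hat d}+\delta)$. Chebyshev's inequality proves the remaining claim of Proposition 4.

For Corollary 1(i), let $\hat d$ maximize $l_d$ or minimize $u_d$. For (ii), note that
$$
P\{y_d=0,\ \mu_d>(1-\varepsilon)\gamma\log D\}=D^{-1+\varepsilon+o(1)} .
$$
Such an area therefore exists with probability tending to one, and its EBP is $O_P(1)$. On $E$, the common half-width is thus at least $\{\gamma-o_P(1)\}\log D$. All EBPs lie between $0$ and $\{\gamma/\log(1/\gamma)+o_P(1)\}\log D$. Both assertions follow, the second because $1/\log(1/\gamma)<2$ when $\gamma<e^{-1/2}$. $\square$

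### A.6 Proof of Proposition 5

In a given area, put $S=\mu_1+\mu_2$, $U=\mu_1/S$ and $n=y_1+y_2$. Given $n$ and the means, $y_1\sim\mathrm{Bin}(n,U)$. Under the model, $U$ has law $m=\mathrm{Beta}(\delta,\delta)$ and is independent of $(S,n)$. Let $p_j$ be the orthonormal polynomials of $m$. By Szegő (1975, Theorems 7.32.1 and 8.1.2),
$$
\sup_{[0,1]}|p_j|\le C(j+1)^\delta,\qquad x_k^-(m)\sim\frac{\xi^2}{4k^2}. \tag{14}
$$
Let $r_j(y)=\mathbb E\{p_j(U)\mid y\}$. Then
$$
\mathbb E\{r_j(y)\mid n,U\}=\omega_j(n)p_j(U),\qquad \omega_j(n)=\prod_{i=0}^{j-1}\frac{n-i}{n+2\delta+i}, \tag{15}
$$
see Diaconis et al. (2008). Indeed, the composition of the two conditional expectations is self-adjoint in $L^2(m)$, and maps $U^j$ to $\omega_j(n)U^j$ plus terms of lower degree. Consequently, given $n$, the functions $r_0,\dots,r_n$ form an orthogonal basis with squared norms $\omega_j(n)$.

Put $\rho_j=\mathbb E\,\omega_j(n)$. Since $n$ is negative binomial,
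$$
\rho_j=\frac{(1-\gamma)^{2\delta}}{\Gamma(2\delta)}\sum_{n\ge j}\frac{\gamma^n\,\Gamma(n+2\delta)^2}{(n-j)!\,\Gamma(n+j+2\delta)} .
$$
By Stirling's formula, the ratio of the $n$th term to $(\gamma/4)^n\binom{2n}{n+j}$ lies between $ce^{-\varepsilon n}$ and $Ce^{\varepsilon n}$, uniformly in $j\le n$. The generating function of the simple random walk gives
$$
\sum_{n\ge j}\Big(\frac\gamma4\Big)^n\binom{2n}{n+j}=\frac1s\Big(\frac{1-s}{1+s}\Big)^j=\frac{e^{-2\tau j}}s .
$$
Using this identity with $\gamma e^{\pm\varepsilon}$ in place of $\gamma$, and letting $\varepsilon\to0$, we find
$$
\rho_j=e^{-2\tau j+o(j)}. \tag{16}
$$

*No valid bound exceeds the limit.* Let $k=\lceil(1+\eta)\log D/(4\tau)\rceil$. Define $G_D$ by keeping the law of $S$ and drawing $U$ independently from $\Gamma_k$. By (15), $f_{G_D}/f=\sum_{j\le n}(\int p_jd\Gamma_k)\,r_j$. Exactness of the Gauss rule, (14) and (16) give
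$$
H^2(f_{G_D},f)\le\sum_y\frac{\{f_{G_D}(y)-f(y)\}^2}{f(y)}=\sum_{j\ge2k}\rho_j\Big(\int p_j\,d\Gamma_k\Big)^2\le D^{-1-\eta+o(1)} .
$$
Moreover, $\phi_5(G_D)=1/x_k^-(m)-1\sim4k^2/\xi^2$. Apply Lemma 1(a) and let $\eta\to0$.

*The limit is attained.* Let $k=\lfloor(1-\eta)\log D/(4\tau)\rfloor$ and $x=x_k^-(m)$, with associated polynomial $q$. Write
$$
Q(u)=\{(1+\eta)x-u\}q(u)^2=\sum_{j<2k}t_jp_j(u).
$$
Then $\int Q\,dm=\eta x$ and $\int|Q|dm\le3x$, so $|t_j|\le Ck^\delta$ by (14). Define $h(y)=0$ for $n<2k$, and otherwise
$$
h(y)=\frac1{\rho_{2k}}\sum_{j<2k}t_j\frac{\omega_{2k}(n)}{\omega_j(n)}r_j(y).
$$
By (15), its expectation given $n$ and the means is $\omega_{2k}(n)Q(U)/\rho_{2k}$. Hence $\sum_yh(y)f(y)=\eta x\ge c/\log^2D$, whereas $\sum_yh(y)f_G(y)\le0$ for every $G$ supported on $\{U\ge(1+\eta)x\}$.

Since $\omega_{2k}\le\omega_j$, orthogonality and (14) show that both $\sup|h|$ and $\sum_yf(y)h(y)^2$ are at most $Ck^C/\rho_{2k}=D^{1-\eta+o(1)}$. By Lemma 1(b), with probability tending to one, every $G\in\mathcal G$ gives positive mass to $\{U<(1+\eta)x\}$. Thus $\hat\phi_5\ge1/\{(1+\eta)x\}-1$. Use (14) and let $\eta\to0$. $\square$
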